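# Forbidden Patterns: Minimax Decoupling of Relevance from Click-Independent Observation in Individual-Level Unbiased Learning to Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

In individual-level Unbiased Learning to Rank (ULTR), the same features drive relevance and observation, and click rates do not determine the relevance order. Lipschitz and Bernoulli Decoupling addresses this when observation varies slowly with the features. We replace smoothness by a condition on the *sets* of documents that users observe. We assume that candidates are i.i.d. given the query, that the observed set does not depend on the clicks, and that observed documents are clicked independently. Positive relevance is then identified as soon as, on every list, some subset of a possible observed set is impossible.

Our main result gives the statistical cost. Suppose that the possible sets on a list of length $n$ have VC dimension at most $d<n$, that the relevance function and these sets come from a class of size $e^D$, and that relevance and joint observation satisfy positivity conditions with small fixed constants. The probabilities of the sets may depend on the list arbitrarily. With $N\ge D$ sessions, the minimax squared error over such classes, both for relevance and for its pairwise order, is

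$$\Theta\left(\frac{d+1}{n}\Big(\frac DN\Big)^{1/(d+1)}+\frac DN\right).$$

The implied constants depend only on the positivity constants. For fixed $n$, if a fixed fraction of users observe the whole list, we also find the exact exponent for every family of sets. In that case one forbidden set suffices for learning. Our estimator enumerates the class, so the results are statistical and not computational.

## 1 Introduction

Learning to Rank systems are often trained on clicks, and a click requires that the user observed the document. ULTR therefore factorizes the click rate into relevance and observation [9]. In the classical setting, observation depends only on the position.

Chen et al. [3] argued that observation also depends on the features of the individual document, and called the resulting ambiguity the *coupling effect*. They distinguished *hard decoupling*, which recovers relevance, from *soft decoupling*, which recovers its order. Their Lipschitz and Bernoulli Decoupling (LBD) orders a pair correctly when its relevance gap is large compared with the Lipschitz constant $\alpha$ of the observation function. They left two questions open: how to decouple when $\alpha$ is large, and what happens when clicks are not fitted exactly.

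Without a restriction on observation, click rates cannot answer the first question, since any feature effect can be moved from relevance to observation. However, a log also records which documents were clicked *together*. Moving an effect into observation forces users to skip documents by independent coin flips, and such flips produce every subset of an observed set. If some subset never occurs, the move is impossible. Forbidden subsets arise naturally. A user who scans from the top never sees the second result without the first. A user who notices everything above a personal salience threshold never sees a dull result while missing a striking one.

We study how much information forbidden patterns carry. The difficulty is that a list may be shown only once, and each list has its own unknown distribution of observed sets. These distributions cannot be estimated, so the learner must succeed against all of them.

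Throughout, candidates are i.i.d. given the query, observation does not react to clicks, and observed documents are clicked independently (Assumption 1). Our contributions are:

1. We show that relevance is identified if the possible observed sets are not downward closed on any list, and that they give no protection against coupling if they are downward closed on every list (Theorem 1).
2. For finite hypothesis classes and under positivity, we determine the minimax rate of hard and soft decoupling jointly in the list length, the VC dimension, the class size, the sample size and the fraction of corrupted sessions (Theorems 2 and 4). Neither $\alpha$ nor the feature dimension appears. No swaps, labels or repeated queries are used.
3. For fixed list length, when a fixed fraction of users observe everything, we determine the exponent of the rate for every family of observed sets. It is set by a parameter that we call the skip dimension (Theorems 3 and 4).

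## 2 Related Work

**Identifiability in ULTR.** Oosterhuis [12] showed that a perfect click fit can give wrong relevance. Chen et al. [4] characterized identifiability by the connectivity of a graph on bias factors, and Hager et al. [8] extended this to overlapping features. These criteria fail under full coupling, because bias factors that include the ranking features are never shared by different features.

**Individual-Level Observation.** LBD [3] gives pairwise sufficient conditions under an exact click fit. Tian et al. [15] treat the first position as unbiased. Treating the documents above a click as observed is a classical device in click models [2]. An always-observed position and a top-down scan are both particular systems of forbidden patterns. We treat arbitrary systems, including those in which no click certifies that another document was observed. We know of no earlier minimax rate for this problem.

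**Latent Sets under Noise.** Related models in psychometrics and population recovery, and the sources of our techniques, are discussed in § A.

## 3 Preliminaries

Write $[n]=\{1,\dots,n\}$ for the positions and $\boldsymbol x\in\mathbb R^l$ for query-document features. All maps are measurable. The examination hypothesis of [3] is

$$c_p(\boldsymbol x)=r(\boldsymbol x)\,o_p(\boldsymbol x),\tag{1}$$

where $c_p$, $r$ and $o_p$ are the click, relevance and observation probabilities. We take $r>0$. Eq. (1) describes one document at a time, and we extend it to sessions.

**Assumption 1 (Session Model).** *Sessions are i.i.d. In each, a query $Q$ is drawn, and $n$ candidates are drawn independently from a law $\mu_Q$. An arbitrary logging policy orders them into a list $\pi=(\boldsymbol x_1,\dots,\boldsymbol x_n)$. The user observes a set $O\subseteq[n]$, whose law given $\pi$ is $\nu_\pi$. Given $\pi$ and $O$, the clicks $C_p$ are independent Bernoulli variables with means $r(\boldsymbol x_p)\mathbf 1\{p\in O\}$. Only the list and the clicks are logged.*

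Eq. (1) then holds with $o_p(\boldsymbol x)=\Pr(p\in O\mid\boldsymbol x_p=\boldsymbol x)$. We call $O$ the *observation pattern*. The learner does not know the query law, $\mu_Q$, the policy or $\nu_\pi$.

**Definition 1 (Decoupling Losses).** *Let $\boldsymbol X,\boldsymbol X'$ be two independent candidates of a fresh query. For a ranker $\hat r$, put*

$$\mathcal L_{\rm hard}=\mathbb E\big(\hat r(\boldsymbol X)-r(\boldsymbol X)\big)^2,\qquad \mathcal L_{\rm soft}=\mathbb E\Big[\big(r(\boldsymbol X)-r(\boldsymbol X')\big)_+^2\,\mathbf 1\{\hat r(\boldsymbol X)\le\hat r(\boldsymbol X')\}\Big].$$

The gap of a misordered pair is at most the sum of its two estimation errors. Hence $\mathcal L_{\rm soft}\le4\mathcal L_{\rm hard}$. We prove upper bounds for $\mathcal L_{\rm hard}$ and lower bounds for $\mathcal L_{\rm soft}$.

## 4 Our Method

We treat identification in § 4.1, upper bounds in § 4.2 and § 4.3, and their optimality in § 4.4. All proofs are in Appendix B.

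### 4.1 Forbidden Patterns

A family of sets is *downward closed* if it contains every subset of each of its members.

**Theorem 1 (Least Relevance).** *Let Assumption 1 hold.*

*(a) Suppose that for almost every list the support of $\nu_\pi$ is not downward closed. Then every model $(r',\nu')$ with the same law of logged sessions has $r'\ge r$ almost everywhere. Thus $r$ is the least relevance function that explains the log.*

*(b) Suppose that for almost every list the support is downward closed. Then every $r'$ with $r\le r'\le1$ explains the log, using observation laws with the same supports.*

**Remark 1.** In (a), the learner need not know which pattern is forbidden. In (b), if $\sup r<1$, the log is consistent with every ordering of the documents.

**Remark 2.** Forbidding patterns does not restrict Eq. (1). Given any observation function, draw $V$ uniformly from $[0,1]$ and set

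$$O=\{p:o_p(\boldsymbol x_p)\ge V\}.\tag{2}$$

This has the prescribed marginals, however large $\alpha$ is, and its patterns on each list form a chain. Independent observation with probabilities in $(0,1)$ has the same marginals but falls under (b).

### 4.2 VC Decoupling

A family $\mathcal F\subseteq2^{[n]}$ *shatters* $S$ if every subset of $S$ equals $A\cap S$ for some $A\in\mathcal F$. Its VC dimension is the largest size of a shattered set.

For finite samples, we use a class that specifies the relevance and the possible patterns. It says nothing about the probabilities of the patterns.

**Assumption 2 (Hypothesis Class).** *The learner has a class $\mathcal H$ with $|\mathcal H|\le e^D$, where $D\ge1$. Each $h\in\mathcal H$ consists of a function $r_h:\mathbb R^l\to[\rho,1]$, where $\rho>0$, and a nonempty family $\mathcal F_h(\pi)\subseteq2^{[n]}$ for each list. Some $h\in\mathcal H$ has $r_h=r$ and $\nu_\pi(\mathcal F_h(\pi))=1$ for all $\pi$.*

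**Assumption 3 (Positivity of Order $j$).** *There is $\kappa\in(0,1]$ such that $\nu_\pi(S\subseteq O)\ge\kappa^{|S|}$ for all $\pi$ and all $|S|\le j$.*

Order 1 is the usual positivity of propensities. In model (2), the bound $o_p\ge\kappa$ gives every order.

We also allow an adversary to alter up to $\eta N$ of the $N$ logged sessions, where $\eta\in[0,1]$ is a known bound. This covers sessions that violate the model, such as occasional forbidden patterns. Put

$$\xi=\frac DN+\eta,\qquad \xi_\delta=\xi+\frac{\log(1/\delta)}N.$$

The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $\rho$ and $\kappa$.

**Theorem 2 (VC Decoupling).** *Let Assumptions 1 and 2 hold, and let every $\mathcal F_h(\pi)$ have VC dimension at most $d<n$. Assume positivity of order $d+1$. For $\delta\in(0,1)$, the estimator of § 5 satisfies, with probability at least $1-\delta$,*

$$\mathcal L_{\rm hard}\lesssim\frac{d+1}{n}\,\xi_\delta^{1/(d+1)}+\xi_\delta.$$

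**Remark 3.** Observation may be discontinuous in the features and may depend on the other documents. Relevance is recovered without a scale ambiguity. There are no logarithmic factors, and the constant does not grow with $d$ or $n$.

### 4.3 Skip Decoupling

For a particular family, the exponent can be better than its VC dimension suggests.

**Definition 2 (Skip Dimension).** *A set $S$ is skippable in $\mathcal F$ if $[n]\setminus B\in\mathcal F$ for every $B\subseteq S$. The skip dimension of a family containing $[n]$ is the largest size of a skippable set.*

Skippable sets are shattered, so the skip dimension is at most the VC dimension. It equals $n$ only for $\mathcal F=2^{[n]}$.

**Theorem 3 (Skip Decoupling).** *Let Assumptions 1 and 2 hold, and let every $\mathcal F_h(\pi)$ contain $[n]$ and have skip dimension at most $s<n$. Assume positivity of order $n$. For $\delta\in(0,1)$, some estimator satisfies, with probability at least $1-\delta$,*

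$$\mathcal L_{\rm hard}\le(a^n\xi_\delta)^{1/(s+1)},$$

*where $a$ depends only on $\rho$ and $\kappa$.*

### 4.4 Optimality

**Theorem 4 (Lower Bound).** *Let $\rho\le1/4$, $\kappa\le1/3$ and $1\le D\le N$. Let $\mathcal F\ni[n]$ be any family, with skip dimension $s$. There is a class $\mathcal H$ of size at most $e^D$, whose members all use $\mathcal F$ on every list, with the following property. For every learner, there are an instance satisfying Assumptions 1–3 with positivity of order $n$, and a corruption of at most $\eta N$ sessions, such that with probability at least $1/7$,*

$$\mathcal L_{\rm soft}\ge a_0\Big(\frac{s+1}{n}\,\xi^{1/(s+1)}+\xi\Big)\ \text{ if }s<n,\qquad \mathcal L_{\rm soft}\ge a_0\ \text{ if }s=n.$$

*Here $a_0>0$ is universal.*

By the *minimax loss* we mean the best bound that a learner can guarantee with probability $0.9$ on all instances, for the worst class of size at most $e^D$.

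**Corollary 1 (Minimax Rates).** *Let $\rho\le1/4$, $\kappa\le1/3$ and $D\le N$, and let Assumptions 1 and 2 hold. For both hard and soft decoupling:*

*(a) Over families of VC dimension at most $d<n$, with positivity of order $d+1$, the minimax loss is $\asymp\frac{d+1}{n}\xi^{1/(d+1)}+\xi$.*

*(b) For any fixed family $\mathcal F\ni[n]$ of skip dimension $s<n$, with positivity of order $n$, the minimax loss is of order $\xi^{1/(s+1)}$, with constants that also depend on $n$. For $\mathcal F=2^{[n]}$ it is bounded away from zero.*

For (a), apply Theorem 4 to the family of sets that omit at most $d$ positions, for which both dimensions equal $d$.

**Remark 4.** The exponent has a simple cause. If a list has at most $s$ documents of a rare type, the policy can put them in skippable positions, where skipping imitates low relevance exactly. The learner must wait for lists with $s+1$ such documents.

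## 5 Model Implementation

The estimator compares hypotheses in pairs and never fits observation probabilities. Fix a list and an ordered pair $(h,h')$, with relevances $r_p,r'_p$ at position $p$ and families $\mathcal F,\mathcal F'$. Put $k=d+1$ and

$$t_p=\Big(1-\frac{r_p}{r'_p}\Big)_+,\qquad \zeta_p=1-\frac{C_p}{r'_p}.$$

"Under $h$" means that $O$ has *any* law on $\mathcal F$ satisfying positivity, and that observed documents are clicked with probabilities $r_p$. "Under $h'$" is analogous. Whenever $t_p>0$,

$$m_p:=\mathbb E[\zeta_p\mid O]=\begin{cases}1,&p\notin O,\\ t_p,&p\in O,\text{ under }h,\\ 0,&p\in O,\text{ under }h'.\end{cases}\tag{3}$$

So $\zeta_p$ is an unbiased indicator of a skip under $h'$, and it reports extra skips under $h$.

**Definition 3 (Witness).** *A witness of strength $I\in[0,1]$ is a possibly randomized function $Z$ of the clicks such that $\mathbb EZ\ge\sqrt I$ under $h$, $\mathbb EZ\le0$ under $h'$, and $\mathbb EZ^2\le1$ under both.*

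**Witnesses for One Session.** We need three witnesses, according to how the disagreement is spread over the list.

**Lemma 1.** *In the setting of Theorem 2, there are $\gamma,a_1\in(0,1/2]$ and $\Lambda\ge4$, depending only on $\rho$ and $\kappa$, such that witnesses of the following strengths exist:*

*(a) $(\kappa\rho^2)^{2k}\prod_{p\in S}t_p^2$, for any $S$ of size $k$;*

*(b) $(a_1\lambda)^k$, for any $\lambda\in\{\frac12,\frac14,\dots\}$ with $\sum_pt_p^2\,\mathbf 1\{t_p\le\gamma\sqrt\lambda\}\ge k\lambda$;*

*(c) $\kappa^2/64$, if $\sum_pt_p^2\ge\Lambda k$.*

Part (b) is the main step. It pools many weak disagreements over all $k$-subsets. Each unobserved document has $\zeta_p=1$, so such documents could inflate the variance of the pooled statistic by powers of $n$. We use half of the list to guess the pattern, and a damping factor to cancel the effect of the remaining errors.

**Objective Function and Training Process.** Let $I_{h,h'}(\pi)$ be the largest strength provided by Lemma 1, with witness $Z_{h,h'}$. For each session, compute

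$$T^+_{h,h'}=\sqrt{I_{h,h'}}\,Z_{h,h'}-\tfrac12I_{h,h'},\qquad T_{h,h'}=T^+_{h,h'}-T^+_{h',h}.$$

Let $b$ be the least odd integer that is at least $32N\xi_\delta$. If $b>N$, return any hypothesis. Otherwise form $b$ disjoint blocks of $\lfloor N/b\rfloor$ sessions, and let $\operatorname{med}(h,h')$ be the median of the block averages of $T_{h,h'}$. Return $\hat r=r_{\hat h}$, where

$$\hat h\in\arg\max_{h\in\mathcal H}\ \min_{h'\in\mathcal H}\operatorname{med}(h,h').$$

## 6 Examples

### 6.1 Fixed families

Table 1 evaluates the theorems for $n\ge3$, under the conditions of Corollary 1 with positivity of order $n$. When $s=d<n$, Theorems 2 and 4 match uniformly in $n$ for that very family.

Table 1: Minimax loss for several user behaviors.

| Possible patterns | $s$ | $d$ | Minimax loss |
|---|---|---|---|
| Prefixes (top-down scan) | $1$ | $1$ | $n^{-1}\xi^{1/2}+\xi$ |
| Contiguous windows | $2$ | $2$ | $n^{-1}\xi^{1/3}+\xi$ |
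| At most $j<n$ skips | $j$ | $j$ | $\frac{j+1}n\xi^{1/(j+1)}+\xi$ |
| At least one document observed | $n-1$ | $n-1$ | $\xi^{1/n}$ |
| Never exactly one skip | $0$ | $n-1$ | $\xi$, for fixed $n$ |
| All sets | $n$ | $n$ | constant |

The fourth row says that, in this model, it is enough to know that every user looks at something, although learning is then slow.

### 6.2 Feature-dependent families

Suppose that each user observes the documents whose salience $g(p,\pi)$ exceeds a personal threshold. Let the unknown $g$ lie in a finite class $\mathcal G$, and let $r$ lie in a finite class $\mathcal R$. The patterns form a chain, so Theorem 2 applies under positivity with $d=1$ and $D=\max\{1,\log(|\mathcal G||\mathcal R|)\}$. The threshold law may change with the list.

Users may also weigh $j$ known presentation features $\phi(p,\pi)\in\mathbb R^j$ differently, so that $O=\{p:\langle\boldsymbol v,\phi(p,\pi)\rangle\ge0\}$ for a random vector $\boldsymbol v$. Then $d\le j$, whatever the law of $\boldsymbol v$.

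## 7 Conclusion

Under Assumption 1 and positivity, arbitrarily strong coupling can be removed when observation patterns are restricted. For finite classes, the VC dimension gives the worst-case rate in all parameters, and the skip dimension gives the exponent of each fixed family. In this setting, the results answer both questions of [3]: they allow any $\alpha$, and they need only finitely many clicks, some of which may be corrupted.

**Limitations.** (1) We replace the Lipschitz assumption by a different one. Independent observation is not covered, as Theorem 1(b) explains. (2) Users who stop because of a click, and correlated relevance judgments, are outside Assumption 1. (3) The estimator enumerates $\mathcal H$, and its constants are large. We report no experiments, and an efficient algorithm with the same rate remains open.

# Appendix

## A Extended Related Work

On a single list, our model is the basic local independence model of knowledge space theory [6], with careless errors and no guessing. An item's error rate is known to be unidentifiable when the family is closed under deleting that item [14]. Theorem 1(b) is this obstruction. The extremal principle in Theorem 1(a) resembles irreducibility in mixture proportion estimation [1].

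Population recovery estimates a distribution on binary strings from many noisy samples of that distribution, with known noise [7, 13] or unknown noise [11]. Coordinatewise unbiased inversion of the noise is standard there, and a form of damping appears in [5]. In our problem every sample has its own latent distribution, and the target is the noise rate as a function of features.

The selection rule is a minimax median-of-means procedure [10], and the lower bound uses Assouad's method [16].

## B Proofs of the Theorems

For weights $w_p\ge0$, write $w(A)=\sum_{p\in A}w_p$ and $w^2(A)=\sum_{p\in A}w_p^2$. We use two facts.

First, there is a universal $K\ge1$ with the following property. If $\mathcal A$ has VC dimension less than $k$ and the $Y_p\in[0,1]$ are independent, then

$$\mathbb E\max_{A\in\mathcal A}\Big|\sum_{p\in A}w_p(Y_p-\mathbb EY_p)\Big|\le K\sqrt{k\,w^2([n])}.\tag{4}$$

This is Dudley's entropy bound for sub-Gaussian processes, combined with the VC covering bound for the measure proportional to $w_p^2$ [17, Corollary 2.2.8 and Theorem 2.6.4].

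Second, positivity gives $\mathbb Ew(O)\ge\kappa w([n])$. Since $w(O)\le w([n])$,

$$\Pr\big(w(O)\ge\tfrac\kappa2w([n])\big)\ge\tfrac\kappa2.\tag{5}$$

### B.1 Proof of Theorem 1

To *thin* a set with rates $q_p$ is to keep each element $p$ independently with probability $q_p$.

(a) Suppose that $E=\{r'<r\}$ has positive probability. Then all $n$ candidates lie in $E$ with probability $\mathbb E\mu_Q(E)^n>0$. For almost every such list, the two models agree on the probability that all of $S$ is clicked. Hence

$$\nu_\pi(S\subseteq O)=\nu'_\pi(S\subseteq O)\prod_{p\in S}\frac{r'(\boldsymbol x_p)}{r(\boldsymbol x_p)}\qquad\text{for all }S.$$

Inclusion probabilities determine the law of a random set. So $\nu_\pi$ is a thinning of $\nu'_\pi$ with all rates below 1. Such a thinning has downward closed support, which is a contradiction.

(b) Let $\nu'_\pi$ be the thinning of $\nu_\pi$ with rates $r/r'\in(0,1]$. Its support contains that of $\nu_\pi$ and lies in the downward closure of that support, so the two supports coincide. Thinning again with rates $r'$ gives the original click law. ∎

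### B.2 Proof of Lemma 1

Set $L=12K/\rho$, $\gamma=\kappa/(8L)$ and $\Lambda=(32K/(\kappa^2\rho))^2$. No $k$-set $S$ is shattered by $\mathcal F'$. So we can fix $B_S\subseteq S$ such that $S\setminus A\ne B_S$ for all $A\in\mathcal F'$. Note also that $1-t_p\ge\rho$.

**Part (a).** If some $t_p$ vanishes on $S$, take $Z=0$. Otherwise take

$$Z=\rho^k\prod_{p\in B_S}\zeta_p\prod_{p\in S\setminus B_S}(1-\zeta_p).$$

Both $|\zeta_p|$ and $|1-\zeta_p|$ are at most $1/\rho$, so $|Z|\le1$. By conditional independence, $\mathbb E[Z\mid O]$ is obtained by replacing each $\zeta_p$ with $m_p$.

Under $h'$, it equals $\rho^k\mathbf 1\{S\setminus O=B_S\}=0$. Under $h$, it is nonnegative, and it is at least $\rho^{2k}\prod_St_p$ when $S\subseteq O$. That event has probability at least $\kappa^k$.

**Part (b).** Put $\theta_p=t_p/\sqrt\lambda$, so that $t_p\le\theta_p$. Choose a set $U$ of positions with $0<\theta_p\le\gamma$ on $U$ and $k\le\theta^2(U)\le2k$. Discard the other positions, replacing $O$ and the members of both families by their intersections with $U$.

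*Step 1: the statistic.* Put each position in a pilot set $\Pi$ independently with probability $1/2$. Among the members of $\mathcal F$ that contain all clicked pilot positions, let $\hat A$ minimize $\theta(\hat A)$, with ties broken by a fixed rule. If there is no such member, put $\hat A=\emptyset$. Let $G=\hat A\setminus\Pi$ and

$$F(\zeta)=\sum_{\substack{S\subseteq G\\|S|=k}}\ \prod_{p\in B_S}\theta_p\zeta_p\prod_{p\in S\setminus B_S}\theta_p^2(1-\zeta_p)\prod_{p\in G\setminus S}(1-\theta_p\zeta_p).\tag{6}$$

Condition on $O$, $\Pi$ and the pilot clicks. Then $G$ is fixed, and the $\zeta_p$ for $p\in G$ are independent with means (3). Since $F$ is multilinear, its conditional mean is $F(m)$. Under $h'$, every term of $F(m)$ vanishes, as in part (a). Under $h$, every term is nonnegative.

*Step 2: the second moment.* Under either hypothesis, $\zeta_p$ is constant for $p\notin O$ and has variance at most $1/\rho$ for $p\in O$. The expansion of $F$ around $m$ has orthogonal terms. So the conditional second moment is at most

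$$\sum_{J\subseteq G\cap O}\big(\partial_JF(m)\big)^2\rho^{-|J|}.$$

In the term of $\partial_JF(m)$ indexed by $S$, the factor of position $p$ has absolute value at most:

| | $p\in S$ | $p\notin S$ | Sum |
|---|---|---|---|
| $p\in J$ | $\theta_p$ | $\theta_p$ | $2\theta_p$ |
| $p\in(G\cap O)\setminus J$ | $\theta_p^2$ | $1$ | $1+\theta_p^2$ |
| $p\in G\setminus O$ | $\theta_p$ | $1-\theta_p$ | $1$ |

The second row uses $0\le m_p\le t_p\le\theta_p$. The third row shows how the damping cancels unobserved documents. Summing these bounds over all $S\subseteq G$, of any size, gives

$$|\partial_JF(m)|\le\prod_{p\in J}2\theta_p\prod_{p\in(G\cap O)\setminus J}(1+\theta_p^2).$$

Therefore, under both hypotheses,

$$\mathbb EF(\zeta)^2\le\prod_{p\in U}\Big((1+\theta_p^2)^2+\frac{4\theta_p^2}\rho\Big)\le\prod_{p\in U}\Big(1+\frac{7\theta_p^2}\rho\Big)\le e^{14k/\rho}.\tag{7}$$

*Step 3: the guess is good under $h$.* By (5), $\theta^2(O)\ge\kappa k/2$ with probability at least $\kappa/2$. Fix such an $O$. By symmetry between $\Pi$ and its complement, $\theta^2(O\setminus\Pi)\ge\kappa k/4$ with probability at least $1/2$.

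The variables $Y_p=C_p\mathbf 1\{p\in\Pi\}$ for $p\in O$ are independent, with means at least $\rho/2$. The family $\{O\setminus A:A\in\mathcal F\}$ has VC dimension less than $k$. By (4) and Markov's inequality, with probability at least $3/4$,

$$\max_{A\in\mathcal F}\Big|\sum_{p\in O\setminus A}\theta_p(Y_p-\mathbb EY_p)\Big|\le6Kk.$$

So all three events hold together with probability at least $\kappa/8$. Suppose that they hold.

We have $Y_p=0$ on $O\setminus\hat A$, and hence $\theta(O\setminus\hat A)\le Lk$. The set $O$ is feasible in the definition of $\hat A$, so $\theta(\hat A)\le\theta(O)$. Equivalently, $\theta(\hat A\setminus O)\le\theta(O\setminus\hat A)$. It follows that

$$\theta(G\setminus O)\le Lk,\qquad \theta^2(G\cap O)\ge\frac{\kappa k}4-\gamma Lk=\frac{\kappa k}8.\tag{8}$$

*Step 4: the mean under $h$.* On the event (8), keep only the terms of $F(m)$ with $S\subseteq G\cap O$. Since $\theta_pt_p=\sqrt\lambda\,\theta_p^2$, the factors in $S$ contribute at least $(\rho\sqrt\lambda)^k\prod_S\theta_p^2$. Since $1-z\ge e^{-2z}$ on $[0,1/2]$, the damping factors contribute at least

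$$\exp\big(-2\theta^2(U)-2\theta(G\setminus O)\big)\ge e^{-(4+2L)k}.$$

Choosing the elements of $S$ one at a time, and using $\gamma^2\le\kappa/16$, gives

$$\sum_{\substack{S\subseteq G\cap O\\|S|=k}}\prod_{p\in S}\theta_p^2\ge\frac{(\kappa k/8-k\gamma^2)^k}{k!}\ge\Big(\frac\kappa{16}\Big)^k.$$

Because $F(m)\ge0$ always, we conclude that

$$\mathbb EF(\zeta)\ge\frac\kappa8\Big(\frac{\kappa\rho\sqrt\lambda}{16}e^{-4-2L}\Big)^k.$$

By (7), $Z=e^{-7k/\rho}F(\zeta)$ is a witness of strength $(a_1\lambda)^k$, where $\sqrt{a_1}=\frac{\kappa^2\rho}{128}e^{-4-2L-7/\rho}$.

**Part (c).** Let $W=t^2([n])\ge\Lambda k$, and let $E$ be the event

$$\max_{A\in\mathcal F'}\sum_{p\in A}t_p(C_p-r_p)\ge\frac{\kappa\rho W}4.$$

Under $h$, we have $\mathbb E[C_p\mid O]\le r_p$. Applying (4) given $O$, and then Markov's inequality, yields $\Pr(E)\le\frac{4K}{\kappa\rho}\sqrt{k/W}\le\kappa/8$.

Under $h'$, (5) gives $t^2(O)\ge\kappa W/2$ with probability at least $\kappa/2$. Given such an $O$, the sum for $A=O$ has mean $\sum_Ot_p^2r'_p\ge\kappa\rho W/2$ and variance at most $W/4$. By Chebyshev's inequality, $E$ fails with conditional probability at most $4/(\kappa^2\rho^2W)\le1/2$. So $\Pr(E)\ge\kappa/4$.

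Thus $Z=\kappa/4-\mathbf 1_E$ is a witness of strength $\kappa^2/64$. ∎

### B.3 Proof of Theorem 2

The first lemma holds for any choice of witnesses. For a fresh list $\pi$, put $\mathcal I(h,h')=\mathbb E[I_{h,h'}(\pi)+I_{h',h}(\pi)]$.

**Lemma 2 (Selection).** *Let $h$ be a true hypothesis. With probability at least $1-\delta$, we have $\mathcal I(h,\hat h)\le22000\,\xi_\delta$.*

*Proof.* Since $N\xi_\delta\ge1$, we have $b\le34N\xi_\delta$. If $b>N$, the claim follows from $\mathcal I\le2$. Otherwise the block size $\ell$ satisfies $\ell\ge N/(2b)\ge1/(68\xi_\delta)$.

Fix $h'$ and write $\mathcal I=\mathcal I(h,h')$. On an uncorrupted session, Definition 3 gives

$$\mathbb E[T^+_{h,h'}\mid\pi]\ge\tfrac12I_{h,h'},\qquad \mathbb E[T^+_{h',h}\mid\pi]\le-\tfrac12I_{h',h}.$$

Each of these two statistics has conditional second moment at most $9/4$ times its strength. Hence $\mathbb ET_{h,h'}\ge\mathcal I/2$ and $\mathbb ET_{h,h'}^2\le5\mathcal I$.

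By Chebyshev's inequality, before corruption each block average is at least

$$\mathcal I/2-\sqrt{40\,\mathcal I/\ell}\ \ge\ \mathcal I/4-40/\ell$$

with probability at least $7/8$. By Hoeffding's inequality, fewer than $b/4$ blocks fail, except with probability $e^{-b/32}\le\delta e^{-D}$. Corruption affects at most $\eta N\le b/32$ further blocks. So with probability at least $1-\delta$,

$$\operatorname{med}(h,h')\ge\mathcal I(h,h')/4-40/\ell\qquad\text{for all }h'.$$

On this event, the definition of $\hat h$ and the antisymmetry of $T$ give

$$-40/\ell\le\operatorname{med}(\hat h,h)=-\operatorname{med}(h,\hat h)\le40/\ell-\mathcal I(h,\hat h)/4.$$

Thus $\mathcal I(h,\hat h)\le320/\ell\le22000\,\xi_\delta$. ∎

Next we relate strength to error. For an ordered pair $(h,h')$, put $t(\boldsymbol x)=(1-r_h(\boldsymbol x)/r_{h'}(\boldsymbol x))_+$ and $\tau_Q=\int t^2\,d\mu_Q$.

**Lemma 3 (Averaging).** *There is $a_2>0$, depending only on $\rho$ and $\kappa$, such that*

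$$\mathbb E[I_{h,h'}\mid Q]\ge\big(a_2\min\{1,n\tau_Q/k\}\big)^k.$$

*If $n\tau_Q\ge2\Lambda k$, then also $\mathbb E[I_{h,h'}\mid Q]\ge\kappa^2/128$.*

*Proof.* The strength depends only on the multiset of the $t_p$, so the logging policy plays no role. Condition on $Q$, treat the $t_p$ as i.i.d., and write $\tau=\tau_Q$. We may assume $\tau>0$.

The sum $\sum t_p^2$ has mean $n\tau$ and variance at most $n\tau$. If $n\tau\ge2\Lambda k$, it is at least $\Lambda k$ with probability at least $1-4/(n\tau)\ge1/2$. Lemma 1(c) gives the second claim.

For the first claim, use only $n'=\min\{n,\lceil k/\tau\rceil\}\ge k$ of the candidates, and put $v=n'\tau/k$. Then $\min\{1,n\tau/k\}\le v\le2$. Choose a power of two $\lambda\in(v/8,v/4]$. Call a value of $t$ *small* if $t\le\gamma\sqrt\lambda$, and *large* otherwise.

Suppose that small values contribute at least $\tau/2$ to $\mathbb Et^2$. The sum $\Sigma$ of their squares has $\mathbb E\Sigma\ge kv/2\ge2k\lambda$ and variance at most $\gamma^2\lambda\,\mathbb E\Sigma$. Hence $\Pr(\Sigma<k\lambda)\le2\gamma^2\le1/2$. By Lemma 1(b), the expected strength is at least $\frac12(a_1v/8)^k$.

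Otherwise, $Y=t^2\mathbf 1\{t\text{ is large}\}$ has mean at least $\tau/2$. Form $k$ disjoint groups of $g=\lfloor n'/k\rfloor$ candidates, so that $v/2\le g\tau\le v$. Markov's inequality gives $g\Pr(Y>0)\le g\tau/(\gamma^2\lambda)\le8/\gamma^2$. Using $1-(1-z)^g\ge gz/(1+gz)$, the maximum of $Y$ in one group has mean

$$\int_0^\infty\Big(1-\big(1-\Pr(Y>y)\big)^g\Big)\,dy\ \ge\ \frac{g\,\mathbb EY}{1+8/\gamma^2}\ \ge\ \frac{v}{4(1+8/\gamma^2)}.$$

Apply Lemma 1(a) to a set containing one maximizer from each group. The groups are independent, so the expected strength is at least $\big(\kappa^2\rho^4v/(4+32/\gamma^2)\big)^k$. ∎

For every value of $\tau_Q\in[0,1]$,

$$\tau_Q\le\mathbf 1\{n\tau_Q\ge2\Lambda k\}+\frac{2\Lambda k}n\min\{1,n\tau_Q/k\}.$$

Taking expectations, Lemma 3 and Jensen's inequality give

$$\mathbb Et(\boldsymbol X)^2\le\frac{128}{\kappa^2}\,\mathcal I(h,h')+\frac{2\Lambda k}{a_2n}\,\mathcal I(h,h')^{1/k}.$$

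The same bound holds for the function $t'$ of the reversed pair, and $(r_h-r_{h'})^2\le t^2+t'^2$. Taking $h'=\hat h$ and applying Lemma 2 proves Theorem 2. ∎

### B.4 Proof of Theorem 3

Put $k=s+1$, and let $S$ hold the $k$ largest values of $t_p$. If one of them is zero, take $Z=0$. Otherwise, since $S$ is not skippable in $\mathcal F'$, choose $B\subseteq S$ with $[n]\setminus B\notin\mathcal F'$. Define

$$Z=\rho^n\prod_{p\in B}\zeta_p\prod_{p\notin B}\frac{C_p}{r'_p}.$$

Then $|Z|\le1$. Under $h'$, its mean is $\rho^n\Pr(O=[n]\setminus B)=0$.

Under $h$, its mean given $O$ is nonnegative by (3). When $O=[n]$, that mean is at least $\rho^{2n}\prod_St_p$, and this event has probability at least $\kappa^n$. So $Z$ is a witness of strength $(\kappa\rho^2)^{2n}\prod_St_p^2$.

Run the estimator of § 5 with these witnesses. The product over $S$ is at least the product over the first $k$ candidates drawn. Hence

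$$\mathcal I(h,h')\ge(\kappa\rho^2)^{2n}\,\mathbb E\tau_Q^k\ge(\kappa\rho^2)^{2n}\big(\mathbb Et(\boldsymbol X)^2\big)^k.$$

The same holds for $t'$. Lemma 2 now gives $\mathcal L_{\rm hard}\le2\big(22000\,(\kappa\rho^2)^{-2n}\xi_\delta\big)^{1/k}$. Since $k\le n$, this has the stated form. ∎

### B.5 Proof of Theorem 4

Put $M=\lfloor D\rfloor$ and $\xi_0=\max\{M/N,\eta\}$, so that $\xi/4\le\xi_0\le1$. Take $M+1$ feature vectors, called types $0,1,\dots,M$. For $\omega\in\{0,1\}^M$, give type $j\ge1$ relevance $\frac14+\frac12\omega_j$, and give all other features relevance $\frac12$. These $2^M$ functions, paired with $\mathcal F$, form $\mathcal H$.

Given a ranker, put $\hat\omega_j=\mathbf 1\{\hat r(j)>\hat r(0)\}$. If $\hat\omega_j\ne\omega_j$, then types $j$ and $0$ are misordered, with squared gap $1/16$.

*Reduction.* In each construction below, the law of the lists does not depend on $\omega$. Each list has a set of *exposed* types, and its click law depends on $\omega$ only through those types. The expected number of exposed types in a session is at most $\xi_0/2$.

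Let $\Delta_j$ be the largest total variation distance between the laws of the data under two vectors $\omega$ that differ only at $j$. We claim that $\sum_j\Delta_j\le M/2$.

- If $\xi_0=M/N$, use no corruption. Then $\Delta_j$ is at most the probability that $j$ is ever exposed. The sum is at most $N\xi_0/2=M/2$.
- Otherwise $\xi_0=\eta$. By Markov's inequality, with probability at least $1/2$, at most $\eta N$ sessions expose a type. On this event, which depends only on the lists, the adversary deletes the clicks of those sessions. The law of the data is then free of $\omega$, so every $\Delta_j\le1/2$.

For uniformly random $\omega$, any learner has $\Pr(\hat\omega_j\ne\omega_j)\ge(1-\Delta_j)/2$. So the expected fraction of wrong coordinates is at least $1/4$. Consequently, for some $\omega$, at least $M/8$ coordinates are wrong with probability at least $1/7$.

*Rare documents.* Use a single query. Give type $0$ probability $1-u$, and give each other type probability $u/M$. Let $S_0$ be a skippable set of size $s$. The logging policy puts as many documents of nonzero type as possible in $S_0$.

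A document in $S_0$ whose type $j\ge1$ has $\omega_j=1$ is observed with probability $1/3$, independently of the others. All other documents are observed. Every pattern lies in $\mathcal F$, and positivity of order $n$ holds because $\kappa\le1/3$.

The clicks on a list are independent, and each document of nonzero type in $S_0$ is clicked with probability $1/4$, whatever $\omega$ is. So only nonzero types that appear outside $S_0$ are exposed. There are at most $(n_*-s)_+$ of them, where $n_*\sim\operatorname{Bin}(n,u)$.

If $s=n$, nothing is exposed, and we take $u=1/2$. If $s<n$, put $k=s+1$ and $u=\frac k{en}(\xi_0/2)^{1/k}\le1/e$. Then

$$\mathbb E(n_*-s)_+\le\mathbb E\binom{n_*}k=\binom nku^k\le\Big(\frac{enu}k\Big)^k=\frac{\xi_0}2.$$

Each wrong coordinate adds at least $u(1-u)/(16M)$ to the loss. So with probability at least $1/7$, we have $\mathcal L_{\rm soft}\ge u(1-u)/128$. This proves the case $s=n$, and gives the first term when $s<n$.

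*Rare queries.* For each $j\in[M]$, let query $j$ have probability $\xi_0/(2M)$, with candidates of types $0$ and $j$ equally likely. One further query takes the remaining probability and has only type $0$. Every document is observed.

Only query $j$ can expose type $j$, so the reduction applies. Each wrong coordinate adds at least $\xi_0/(128M)$ to the loss. So $\mathcal L_{\rm soft}\ge\xi_0/1024$ with probability at least $1/7$.

For $s<n$, use whichever construction gives the larger bound. That bound is at least half the sum of the two, which completes the proof. ∎
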